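# Sharp Limits on the Tail Adaptivity of Information Criteria for Relative Error Penalized Splines

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well information criteria can adapt least product relative error penalized splines to the tails of the error. The setting has many equally spaced knots, a difference penalty of order $q\ge2$, and a regression function with bounded $q$-th derivative. A criterion of order $p\in[1,2]$ is any function of the fitted loss, the degrees of freedom, and finitely many sample moments of order at most $p$ of the response and its reciprocal, provided it is nondecreasing in the loss. Consider the criteria that attain the rate $n^{-2q/(2q+1)+o(1)}$ under bounded log-errors. We find their best worst-case rate exponent when the error and its reciprocal have $s\in(1,2)$ moments. If $p\le s$, none has a better exponent than a rule that fixes the degrees of freedom in advance, and all lose a power of $n$ against the best smoothing parameter. The loss can be avoided for all $s$ if and only if $p=2$.

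**Subject Areas:** Mathematical Statistics

**Keywords:** Multiplicative Regression, Penalized Splines, Relative Error, Information Criteria, Lower Bounds

## 1. Introduction

Positive responses are often modelled multiplicatively and fitted by relative error losses [1] [2]. Chen et al. [3] combined the least product relative error (LPRE) loss with the P-splines of [4]. They defined degrees of freedom through a reweighted hat matrix and selected the smoothing parameter by criteria such as BIC and GACV. They also stated the rate $n^{-2q/(2q+1)}$, assuming only first moments of the error $\varepsilon$ and of $\varepsilon^{-1}$.

That statement, like the general rate theory in [5] [6] [7], concerns a nonrandom smoothing parameter. Moreover, the LPRE score $\varepsilon-\varepsilon^{-1}$ can have infinite variance under the conditions of [3]. Heavy tails are known to slow down least squares estimators [8], and here they also change the appropriate amount of smoothing. We ask whether any modification of the criteria in [3] can find that amount.

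We allow an arbitrary function of the loss and the degrees of freedom that is nondecreasing in the loss. It may also use finitely many sample moments of order at most $p$. Under the conditions of Section 2, we obtain the exact trade-off between its rate exponents for bounded log-errors and for errors with $s$ moments. For example, let $q=2$ and $s=3/2$. The best smoothing parameter gives exponent $8/15$. A criterion with $p\le3/2$ that has exponent $4/5$ for bounded log-errors has exponent at most $7/15$, and this loss occurs even for constant regression functions.

The closest earlier work is that of Kearns, Mansour, Ng and Ron [9]. They showed that any rule based on training error and complexity fails on one of two classification problems, and our comparison of two loss curves comes from their idea. Arlot [10] proved that penalties depending only on dimension lose a constant factor in heteroscedastic regression. Overfitting below a minimal penalty was analysed in [11]. Here the errors are independent of the covariate, the loss is polynomial with an exact exponent, and the criterion may use additional moments in any way. To handle these moments we couple a light-tailed and a heavy-tailed sample so that the moments agree exactly. Our matching criterion follows the known principle of scaling a penalty by the empirical size of the score [12] [13].

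Section 2 contains the definitions, results and proofs. Section 3 gives examples, including BIC and GACV, and Section 4 discusses the scope of the results.

## 2. Methodology

### 2.1. Model and Estimation

We observe $n$ independent copies of $(Y,Z)$, where
$$Y=\exp(g(Z))\,\varepsilon,\qquad Z\in[0,1].\tag{1}$$
Write $y=\ln Y$ and $r=\ln\varepsilon$. Let $\mathcal S$ be the space of splines of degree $d$ on $[0,1]$ with knots $j/K$. Let $\mathbf B(z)$ be its basis of $K+d$ uniform B-splines. For $f=\alpha^T\mathbf B$, the LPRE loss and the penalty are
$$L(f)=\frac1n\sum_{i=1}^n\rho\big(y_i-f(Z_i)\big),\quad \rho(x)=2(\cosh x-1),\qquad P_\lambda(f)=\lambda|\Delta^q\alpha|^2,$$
where $\Delta^q$ is the matrix of $q$-th differences. For $\lambda\in[0,\infty]$, let $\hat f_\lambda$ minimize $L+P_\lambda$. Thus $\hat f_\infty$ is the fitted polynomial of degree less than $q$. We omit the recentring step of [3], since $E\varepsilon=E\varepsilon^{-1}$ already identifies $g$.

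With residuals $e_i=y_i-\hat f_\lambda(Z_i)$, put $W_i=\sinh(e_i)/e_i$ and $\Sigma_W=n^{-1}\sum_iW_i\mathbf B(Z_i)\mathbf B(Z_i)^T$. The degrees of freedom of [3], normalized to agree with the estimating equation, are
$$df(\lambda)=\operatorname{tr}\big[(\Sigma_W+\lambda(\Delta^q)^T\Delta^q)^{-1}\Sigma_W\big],\qquad df(\infty)=q.$$
These definitions apply when the design matrix has full rank, an event whose probability will tend to one.

### 2.2. Choice of Smoothing Parameter

Let $1\le p\le2$. Fix a continuously differentiable $h:\mathbb R\to\mathbb R^k$ with $|h(y)|\le Ce^{p|y|}$, and put $H_n=n^{-1}\sum_ih(y_i)$. A *criterion of order $p$* has the form
$$F_n\big(L(\hat f_\lambda),\,df(\lambda),\,H_n\big),\tag{2}$$
where $F_n$ takes values in $[-\infty,\infty]$ and is nondecreasing in its first argument. A *selector of order $p$* is a measurable $\hat\lambda\in[0,\infty]$ that minimizes (2) and has the smallest $df$ among the minimizers.

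The criteria
$$\mathrm{BIC}=\ln L+\frac{df\,\ln n}{2n},\qquad \mathrm{GACV}=\frac{L}{1-df/n}$$
of [3] have order 1. The definition also permits arbitrary nonlinear penalties, caps on $df$, and multipliers computed from $H_n$.

### 2.3. Asymptotic Results

We assume the following throughout.

**(A1)** $Z$ has a fixed density on $[0,1]$, bounded away from zero and infinity.

**(A2)** $d\ge q\ge2$ and $K=\lceil n^\beta\rceil$, where $1/(2q+1)<\beta<1$.

**(A3)** $g\in C^q[0,1]$, $\|g\|_\infty\le1$ and $\|g^{(q)}\|_\infty\le1$.

**(A4)** $\varepsilon$ is independent of $Z$, and $E\varepsilon=E\varepsilon^{-1}<\infty$.

The range of $\beta$ is that of Theorem 2.1(2) in [3]. Condition (A3) defines the usual class for the rate $n^{-2q/(2q+1)}$. Unlike [3], we do not require $g^{(q)}$ to be Lipschitz.

For $1<s\le2$, let $\mathcal P_s(A)$ be the set of these models with $E\cosh^sr\le A$. Let $\mathcal P_\infty(A)$ be the set with $|r|\le A$. Writing $\|\cdot\|$ for the $L_2[0,1]$ norm, define the rate exponents of a selector by
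$$\gamma_s=\sup\Big\{\gamma:\ \sup_{\mathcal P_s(A)}P\big(\|\hat f_{\hat\lambda}-g\|^2>n^{-\gamma}\big)\to0\ \text{ for every }A\Big\}.$$
Finally, put
$$v_s(\mu)=\max\Big\{2-\frac2s-\mu,\ (s-1)(1-\mu)\Big\},\qquad \mu_s=\frac{2-2/s}{2q+1},\qquad \gamma_s^*=2q\mu_s=v_s(\mu_s),$$
$$\Gamma(p,s,\mu)=\min\big\{\gamma_s^*,\ v_{\max(p,s)}(\mu)\big\}.$$

**Theorem 2.1** Assume (A1)-(A4), and let $1\le p\le2$, $1<s<2$ and $0<\mu\le1/(2q+1)$.

1) Every data-dependent choice of $\lambda$ has $\gamma_s\le\gamma_s^*$.

2) Every selector of order $p$ with $\gamma_\infty\ge2q\mu$ has $\gamma_s\le\Gamma(p,s,\mu)$.

**Theorem 2.2** Assume (A1)-(A4), and let $1\le p\le2$ and $0<\mu\le1/(2q+1)$. Put $H_n=n^{-1}\sum_i\cosh(py_i)$ and $\kappa=(\ln n)^5n^{-2}(nH_n)^{2/p}$. The criterion
$$F_n=\begin{cases}|df-n^\mu|,&H_n\le\ln n,\\ L+\kappa\,df,&H_n>\ln n,\end{cases}\tag{3}$$
has order $p$. It satisfies $\gamma_\infty\ge2q\mu$ and $\gamma_s\ge\min\{2q\mu,\Gamma(p,s,\mu)\}$ for all $s\in(1,2)$.

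Thus the bound $\Gamma$ is attained whenever $\mu\ge\mu_s$. At $\mu=1/(2q+1)$, one criterion attains it for all $s$ simultaneously. For this $\mu$, we have $\Gamma=v_s(\mu)<\gamma_s^*$ whenever $p\le s<2$, whereas $\Gamma=\gamma_s^*$ for all $s$ if $p=2$. Order two is therefore necessary and sufficient for full adaptation. When $p\le s$, the optimal criterion (3) simply sets $df=n^\mu$ with probability tending to one.

### 2.4. Auxiliary Lemmas

Put $\ell=\ln n$. Positive constants $c,C$ may change from line to line and do not depend on $n$ or $\lambda$. We write $a\lesssim b$ if $a\le\ell^Cb$ for large $n$, and $a\ll b$ if $a\le n^{-c}b$ for large $n$. "With high probability" (w.h.p.) means with probability tending to one, uniformly over the models considered.

Define
$$D(\lambda)=\max\Big\{1,\min\big\{K,(K^{2q-1}/\lambda)^{1/(2q)}\big\}\Big\},\qquad |f|_D^2=\|f\|^2+D^{-2q}\|f^{(q)}\|^2,$$
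$$V_s(D)=\min\big\{n^{2/s-2}D,\ (D/n)^{s-1}\big\}.$$
Then $V_s(n^\mu)=n^{-v_s(\mu)}$, $V_s(1)=n^{2/s-2}$ and $V_2(D)=D/n$. The ratio $V_s(D)/D^{s-1}$ is nondecreasing, and $V_s(D)/D$ is nonincreasing. For $s<2$ we have $D/n\ll V_s(D)$ uniformly in $1\le D\le K$.

We use four standard facts about splines.

**(S1)** We have $\|f\|^2\asymp K^{-1}|\alpha|^2$ and $\|f^{(q)}\|^2\asymp K^{2q-1}|\Delta^q\alpha|^2$; see [7, Section 2.3]. Hence
$$|f|_{D(\lambda)}^2\le C\big(\|f\|^2+P_\lambda(f)\big).$$
Sobolev's inequality on intervals of length $1/D$ gives $\|f\|_\infty^2\le CD|f|_D^2$ for every $D\ge1$.

**(S2)** Under (A3), a quasi-interpolant $f_g\in\mathcal S$ satisfies $\|g-f_g\|_\infty\le CK^{-q}$ and $\|f_g^{(q)}\|_\infty\le C$ [14, Chapter 6].

**(S3)** W.h.p., $n^{-1}\sum_if(Z_i)^2\asymp\|f\|^2$ for all $f\in\mathcal S$. This follows by applying Bernstein's inequality to the Gram matrix of rescaled monomials on each knot interval, since $K\ll n$.

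**(S4)** There is $c_0\in(0,1)$ with the following property. Divide $[0,1]$ into $J\le c_0D(\lambda)$ equal cells. There are splines $0\le b_j\le1$, depending only on $J$ and $K$, such that $b_j$ is supported in cell $j$, equals one on its middle third, and
$$P_\lambda\Big(\sum_j\theta_jb_j\Big)\le CJ^{-1}\sum_j\theta_j^2.$$
To construct $b_j$, take a smooth cutoff supported in $[1/8,7/8]$ and equal to one on $[1/4,3/4]$. Rescale it to the cell and use its values at the B-spline centres as coefficients. These have $O(K/J)$ nonzero $q$-th differences, each of size $O((J/K)^q)$, and $\lambda\le K^{2q-1}J^{-2q}$.

**Lemma 2.1** On the event in (S3), the range of $df$ is $[q,K+d]$, and for every $\lambda$,
$$cD(\lambda)\le df(\lambda)\le CD(\lambda)\,n^{-1}\sum_i\cosh y_i.$$

*Proof.* We have $1\le W_i\le\cosh e_i$. Since $L(\hat f_\lambda)\le L(0)$, it follows that $\sum_iW_i\le\sum_i\cosh y_i$. For fixed data, the weights are thus bounded uniformly in $\lambda$, and they are continuous in $\lambda$ by strict convexity. Hence $df$ is continuous, lies in $[q,K+d]$, equals $K+d$ at zero and tends to $q$ at infinity.

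By (S1), (S3) and $W_i\ge1$,
$$\mathbf B(z)^T(\Sigma_W+\lambda(\Delta^q)^T\Delta^q)^{-1}\mathbf B(z)\le CD(\lambda).$$
Setting $z=Z_i$, multiplying by $W_i/n$ and summing gives the upper bound.

On the span of the $\lfloor c_0D(\lambda)\rfloor$ splines in (S4), we have $P_\lambda(f)\le C\alpha^T\Sigma_W\alpha$. By the minimax principle, that many eigenvalues in the trace defining $df$ are at least $c$. Together with $df\ge q$, this gives the lower bound. ∎

Next fix a nonrandom $f_0\in\mathcal S$ such that $u=g-f_0$ satisfies $\|u\|_\infty\le1$. Put
$$\delta_\lambda=\hat f_\lambda-f_0,\qquad G(\delta)=L(f_0)-L(f_0+\delta),\qquad \omega=\Big|\frac1n\sum_i\sinh r_i\Big|+\frac{\|u\|}n\sum_i\cosh r_i,$$
$$m_T=\frac1n\sum_{\cosh r_i>T}\cosh r_i,\qquad \tau_T^2=\frac1{n^2}\sum_{\cosh r_i\le T}\cosh^2r_i.$$
Let $\mathcal M_s$ be the event $n^{-1}\sum_i\cosh^sr_i\le\ell^2$.

**Lemma 2.2** The following statements hold w.h.p.

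1) For all $\delta\in\mathcal S$, all $D\in[1,n^2]$, and all $T$ equal to $\infty$ or to a power of two in $[1,n^2]$,
$$G(\delta)+c\|\delta\|^2\le C\big\{m_T+(\omega+m_T)\|\delta\|+\ell^2\tau_TD^{1/2}|\delta|_D\big\}.\tag{4}$$
For all $\lambda$,
$$|\delta_\lambda|_{D(\lambda)}^2+|G(\delta_\lambda)|\le C\big\{P_\lambda(f_0)+\omega^2+\ell^4\tau_\infty^2D(\lambda)\big\}.\tag{5}$$

2) On $\mathcal M_s$, where $1<s\le2$, for all $\delta\in\mathcal S$, $D\in[1,K]$ and $R\in[1,\sqrt n]$,
$$G(\delta)+c\|\delta\|^2\le\ell^5\big\{R^{1-s}V_s(D)+\omega\|\delta\|+(R^3V_s(D))^{1/2}|\delta|_{R^2D}\big\}.\tag{6}$$
On the same event, for all $\lambda$,
$$|\delta_\lambda|_{D(\lambda)}^2+|G(\delta_\lambda)|\lesssim P_\lambda(f_0)+\omega^2+V_s(D(\lambda)).\tag{7}$$

*Proof.* Let $x_i=r_i+u(Z_i)$. Since $\rho''\ge2$ and $\rho(x)\ge x^2$,
$$\rho(x)-\rho(x-z)\le2z\sinh x-z^2,\qquad \rho(x)-\rho(x-z)\le2\rho(x)-z^2/2.$$
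Use the first inequality when $\cosh r_i\le T$ and the second otherwise. By (S3),
$$G(\delta)+c\|\delta\|^2\le Cm_T+2S(\delta),\qquad S(\delta)=\frac1n\sum_{\cosh r_i\le T}\sinh(x_i)\delta(Z_i).$$

Condition on the errors. The addition formula for $\sinh$ bounds the conditional mean of $S(\delta)$ by $C(\omega+m_T)\|\delta\|$. Let $(\psi_j)$ be an orthonormal basis of $\mathcal S$ for $|\cdot|_D$. By (S1), $\sum_j\psi_j(z)^2\le CD$. The squared dual norm of the centred functional $S$ therefore has conditional mean at most $CD\tau_T^2$.

Apply Markov's inequality with factor $\ell^4$ to the $O(\ell^2)$ pairs $(T,D)$ in which $D$ is a power of two. This proves (4), since rounding $D$ changes only constants.

For (6), first suppose $V_s(D)=n^{2/s-2}D$. Take $T=\infty$, so that $m_T=0$ and $\tau_T^2\le n^{-2}(n\ell^2)^{2/s}$. Otherwise take a power of two $T\in[Rn/D,2Rn/D]$. Then
$$m_T\le\ell^2T^{1-s}\le\ell^2R^{1-s}V_s(D),\qquad \tau_T^2D\le\ell^2T^{2-s}D/n\le2\ell^2RV_s(D).$$
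In both cases, apply (4) with $R^2D$ in place of $D$, and use $V_s(D)\le1$.

Finally, minimality gives $P_\lambda(\hat f_\lambda)\le G(\delta_\lambda)+P_\lambda(f_0)$. By (S1), the left side of (5) is then at most
$$C\big\{G(\delta_\lambda)+c\|\delta_\lambda\|^2+2P_\lambda(f_0)\big\}.$$
Insert (4) with $T=\infty$, or (6) with $R=1$, and absorb the terms linear in $\delta_\lambda$ by Young's inequality. This yields (5) and (7). ∎

For $1<t<2$, call the error *of type $t$* if it satisfies (A4) and $r=\Psi(U)$, where $U$ has the Laplace density $\frac t2e^{-t|x|}$ and $|\Psi(x)-x|\le1$. For each $s\in(1,t)$, all models with such errors lie in one class $\mathcal P_s(A)$.

The von Bahr–Esseen inequality [15] states that $E|\sum_iX_i|^s\le2\sum_iE|X_i|^s$ for independent centred variables and $1\le s\le2$. Together with Markov's inequality, it shows that under $\mathcal P_s(A)$, w.h.p.,
$$\mathcal M_s\text{ holds}\quad\text{and}\quad\omega^2\lesssim\|u\|^2+V_s(1).\tag{8}$$
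For errors of type $t$, (8) also holds with $s=t$. To see this, apply the same inequalities with exponent $t-1/\ell$. The corresponding moment is $O(\ell)$. W.h.p. $\max_i\cosh r_i\le n^2$, so returning to exponent $t$ changes only constants.

**Lemma 2.3** Let the error be of type $t$, and let $f_0$ be affine. W.h.p., every $\lambda$ with $D=D(\lambda)\ge\ell^3$ satisfies $G(\delta_\lambda)\gtrsim V_t(D)$. If also $\|u\|^2\le V_t(D)$, then $\|\delta_\lambda\|^2\gtrsim V_t(D)$.

*Proof.* Use (S4) with a power of two $J\in(c_0D/2,c_0D]$. Put
$$T=\min\{n/J,\ (n/\ell^2)^{1/t}\},\qquad N=nT^{-t}.$$
Then $T\to\infty$ and $\ell^2\le N\le J$.

Mark a cell if its middle third contains an observation with $e^{|U_i|}>T$. Each cell is marked with probability at least $cN/J$, and the marks are pairwise negatively correlated. By Chebyshev's inequality, at least $cN$ cells are marked, except with probability $O(1/N)$.

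Let $S_j=n^{-1}\sum_i\sinh(x_i)b_j(Z_i)$, where $x_i=r_i+u(Z_i)$ satisfies $|x_i-U_i|\le2$. Reversing the sign of $U_i$ for an observation that marks cell $j$ changes $S_j$ by at least $cT/n$. Given all $Z_i$ and $|U_i|$, the $S_j$ are independent, and each marked cell has $|S_j|\ge cT/n$ with probability at least $1/2$. Thus at least $cN$ cells have this property, except with probability $O(1/N)$.

Discard the cells that contain an observation with $e^{|U_i|}>\ell T$. The number of such observations is binomial with mean $N\ell^{-t}$. At least $cN$ cells therefore remain, again except with probability $O(1/N)$.

In any cell, the sum of $e^{|U_i|}$ over observations with $e^{|U_i|}\le\ell T$ has mean at most $Cn/J$ and summands at most $\ell n/J$. By Chernoff's bound it exceeds $\ell^3n/J$ with probability at most $Ce^{-\ell^2}$.

There are $O(\ell)$ values of $J$. Hence, w.h.p., for each of them there is a set $\mathcal J$ of at least $cN$ cells with
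$$|S_j|\ge cT/n,\qquad \frac1n\sum_{Z_i\in\text{cell }j}e^{|U_i|}\le\ell^3/J.$$
Take $\delta=\theta\sum_{j\in\mathcal J}\operatorname{sign}(S_j)b_j$ with $\theta=TJ/(n\ell^4)\le1$. Adding an affine function does not change the penalty. Minimality of $\hat f_\lambda$ and Taylor's formula therefore give
$$G(\delta_\lambda)\ge G(\delta)-P_\lambda(\delta)\ge|\mathcal J|\Big(\frac{c\theta T}n-\frac{C\theta^2\ell^3}J\Big)\ge\frac{cT^{2-t}J}{n\ell^4}\gtrsim V_t(D).$$

For the second claim, write $V=V_t(D)$. By (7) and (8), $\omega^2+|\delta_\lambda|_D^2\lesssim V$. Also $|\delta|_{R^2D}\le\|\delta\|+R^{-2q}|\delta|_D$. So (6) gives
$$V\lesssim\big(R^{1-t}+R^{3/2-2q}\big)V+R^{3/2}V^{1/2}\|\delta_\lambda\|,$$
where the hidden power of $\ell$ does not depend on $R$. Taking $R$ to be a sufficiently large power of $\ell$ absorbs the first term and proves the claim. ∎

Fix a smooth, nonzero, 1-periodic function $\chi$ that vanishes near the integers and has $\|\chi^{(2q)}\|_\infty\le1$. For integers $M$, put $u_M(z)=M^{-q}\chi^{(q)}(Mz)$.

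**Lemma 2.4** Let the error be of type $t$, or let $|r|\le A$ and put $t=2$. Let $g=f_0+u_M$, with $f_0$ affine and $M=\lceil n^{\nu'}\rceil$. Suppose $0<\nu<\min(\nu',\mu_t)$. W.h.p., every $\lambda$ with $D(\lambda)\le n^\nu$ satisfies $\|\hat f_\lambda-g\|^2\ge cM^{-2q}$.

*Proof.* By (7) and (8),
$$\|\delta_\lambda^{(q)}\|^2\lesssim n^{2q\nu}\big(M^{-2q}+n^{2/t-2+\nu}\big)\ll1.$$
Integrating by parts $q$ times gives $|\int\delta_\lambda u_M|\le CM^{-2q}\|\delta_\lambda^{(q)}\|=o(M^{-2q})$. Since $\|u_M\|^2\asymp M^{-2q}$, we obtain $\|\delta_\lambda-u_M\|^2\ge cM^{-2q}$. ∎

The last lemma makes the sample moments useless for distinguishing light tails from heavy ones.

**Lemma 2.5** Let $h$ be as in Section 2.2, let $p<t<2$, and let $g_n$ be nonrandom with $\|g_n\|_\infty\to0$. There are two samples of size $n$ on one probability space, each drawn from a mixture of models (1), with the following properties.

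1) Each model in the first mixture has $g=\bar g_1+g_n$, for a constant $|\bar g_1|\le1/2$. Its error satisfies (A4) and $|r|\le A$, for one fixed $A$.

2) Each model in the second mixture has $g=\bar g_2$, for a constant $|\bar g_2|\le1/2$. Its error is of type $t$.

3) With probability tending to one, the two samples have exactly the same $H_n$.

*Proof.* We may assume that $1,h_1,\dots,h_k$ are linearly independent. Let $U$ have the Laplace density above. The vectors $E[h'(U)\varphi(U)]$, for $\varphi\in C_c^\infty(\mathbb R)$, fill $\mathbb R^k$. Indeed, they form a subspace, and a vector $a$ orthogonal to it would make $a^Th$ constant. So choose a smooth, compactly supported $\varphi=(\varphi_1,\dots,\varphi_k)^T$ with $E[h'(U)\varphi(U)^T]=I$. Put
$$\Psi_\theta(x)=x+\theta^T\varphi(x),\qquad H(\theta)=Eh(\Psi_\theta(U)).$$
The expectation is finite because $p<t$, and $H'(0)=I$. Thus $H$ is a diffeomorphism on a small ball about zero on which $|\theta^T\varphi|\le1/2$. For some $\eta>0$, its image contains the closed ball $\mathcal B_{3\eta}$ of radius $3\eta$ about $H(0)$.

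Let $\tilde U$ be $U$ clipped to a large symmetric interval whose interior contains the support of $\varphi$. Then
$$Eh(\Psi_\theta(\tilde U))=H(\theta)+w,\qquad w=Eh(\tilde U)-Eh(U).$$
Take the interval so large that $|w|\le\eta$.

Let $\zeta$ have a continuous density $\pi$ supported in $\mathcal B_\eta$, and let it be independent of the $(U_i,Z_i)$. Put $\theta_1=H^{-1}(\zeta-w)$ and $\theta_2=H^{-1}(\zeta)$. Define the two mixtures by
$$y_i=g_n(Z_i)+\Psi_{\theta_1}(\tilde U_i)\qquad\text{and}\qquad y_i=\Psi_{\theta_2}(U_i).$$
Given $\zeta$, let $X$ be $\Psi_{\theta_1}(\tilde U)$ or $\Psi_{\theta_2}(U)$. Set $\bar g=\frac12\ln(Ee^X/Ee^{-X})$ and $r=X-\bar g$. Then (A4) holds, and the symmetry of $U$ and $\tilde U$ gives $|\bar g|\le1/2$. This proves 1) and 2).

In either mixture, $H_n=\Phi_n(\zeta)$ for a map $\Phi_n$ on $\mathcal B_{2\eta}$ determined by the $(U_i,Z_i)$. The uniform law of large numbers shows that $\Phi_n$ tends to the identity in $C^1$, in probability. In the first mixture we also use $\|g_n\|_\infty\to0$ and the uniform continuity of $h$ and $h'$ on bounded sets.

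A map that is $C^1$-close to the identity on a ball is injective. By change of variables, it carries $\pi$ to a density that is $L_1$-close to $\pi$. Hence both laws of $H_n$ converge to $\pi$ in total variation. Couple these two laws maximally, and then draw each pair of model and sample from its conditional law given $H_n$. This proves 3). ∎

### 2.5. Proofs of the Theorems

*Proof of Theorem 2.1, part 1).* Take $t\in(s,2)$ and $0<\eta<\mu_t$. Let $r=U$, $f_0=0$ and $g=u_M$, with $M=\lceil n^{\mu_t+\eta}\rceil$.

For $D(\lambda)\le n^{\mu_t-\eta}$, Lemma 2.4 gives squared error at least $cM^{-2q}$. For larger $D(\lambda)$,
$$V_t(D(\lambda))\ge n^{-2q\mu_t-\eta}\gg\|u_M\|^2,$$
so Lemma 2.3 and the triangle inequality give the same bound. Hence $\gamma_s\le2q(\mu_t+\eta)$. Let $\eta\downarrow0$ and $t\downarrow s$. ∎

*Proof of Theorem 2.1, part 2).* Put $\sigma=\max(p,s)$. If $\mu\le\mu_\sigma$, then $v_\sigma(\mu)\ge\gamma_\sigma^*\ge\gamma_s^*$, and part 1) suffices. Otherwise $\sigma<2$, and we can choose $t\in(\sigma,2)$ and numbers
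$$\mu_t<\nu_1<\nu_2<\nu_3<\nu_4<\mu.$$
Append $e^y$ and $e^{-y}$ to $h$, and apply Lemma 2.5 with
$$g_n(z)=az+u_M(z),\qquad a=V_t(n^{\nu_2})^{1/2},\qquad M=\lceil n^{\nu_4}\rceil.$$
Condition (A3) holds in both mixtures for large $n$. Since $n^{-2q\mu_t}=V_t(n^{\mu_t})$, we have $M^{-2q}+1/n\ll a^2$.

The preceding lemmas hold uniformly over the models in each mixture. We work on the intersection of their events with the event that the two values of $H_n$ agree. Write $L_j(\lambda)$, $df_j(\lambda)$ and $\hat\lambda_j$ for the fitted loss, degrees of freedom and selected parameter in sample $j$. The loss of the best constant fit is
$$L^\circ=2\Big(\frac1n\sum_ie^{y_i}\Big)^{1/2}\Big(\frac1n\sum_ie^{-y_i}\Big)^{1/2}-2,$$
so it is the same in both samples.

*Step 1: the light-tailed sample.* Take $f_0=\bar g_1+az$. If $f_0+\delta$ is constant, then $|\delta|_1=\|\delta\|\ge a/\sqrt{12}$. Also $\omega+\ell^2\tau_\infty\ll a$. Inequality (4), with $T=\infty$ and $D=1$, therefore gives $G(\delta)\le-ca^2$. Thus $L^\circ\ge L(f_0)+ca^2$.

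The same inequality gives $G(az)\le0$. Since the residuals are bounded,
$$L(f_0-az)+L(f_0+az)-2L(f_0)\le Ca^2.$$
Hence $L^\circ\le L(f_0-az)\le L(f_0)+Ca^2$. Now use $L_1(\lambda)\le L(f_0)$, and (7) with $s=2$. For all $\lambda$,
$$ca^2\le L^\circ-L_1(\lambda)\lesssim a^2+D(\lambda)/n.\tag{9}$$

Because $\gamma_\infty\ge2q\mu>2q\nu_4$, the selected fit has squared error $o(M^{-2q})$ w.h.p. Lemma 2.4 then forces
$$D(\hat\lambda_1)>n^{\nu_3}.\tag{10}$$

*Step 2: the heavy-tailed sample.* Take $f_0=\bar g_2$. By (7) and (8),
$$0\le L(f_0)-L^\circ\le G(\delta_\infty)\lesssim V_t(1).$$
Combining this with (7) and Lemma 2.3 gives
$$L^\circ-L_2(\lambda)\lesssim V_t(D(\lambda))\quad\text{for all }\lambda,\tag{11}$$
$$L^\circ-L_2(\lambda)\gtrsim V_t(D(\lambda))\quad\text{if }D(\lambda)\ge n^{\nu_1}.\tag{12}$$

*Step 3: comparison.* Suppose that $D(\hat\lambda_2)\le n^{\nu_1}$, and put $k_j=df_j(\hat\lambda_j)$. By Lemma 2.1 and (10), $k_2<k_1$. The two $df$ functions have the same range, so there are $\lambda'$ and $\lambda''$ with
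$$df_1(\lambda')=k_2,\qquad df_2(\lambda'')=k_1.$$

Since $V_t(n^{\nu_1})\ll a^2$, (9) and (11) give $L_1(\lambda')\le L_2(\hat\lambda_2)$.

Lemma 2.1 gives $D(\lambda'')\gtrsim D(\hat\lambda_1)$. By (10) and (12),
$$L^\circ-L_2(\lambda'')\gtrsim V_t(D(\hat\lambda_1))\gg a^2+D(\hat\lambda_1)/n.$$
So (9) gives $L_2(\lambda'')\le L_1(\hat\lambda_1)$.

Suppress the common argument $H_n$. Monotonicity of $F_n$ yields
$$F_n(L_2(\lambda''),k_1)\le F_n(L_1(\hat\lambda_1),k_1)<F_n(L_1(\lambda'),k_2)\le F_n(L_2(\hat\lambda_2),k_2).$$
The middle inequality is strict because $k_2<k_1$ and ties go to the smaller $df$. This contradicts the minimality of $\hat\lambda_2$.

Consequently $D(\hat\lambda_2)>n^{\nu_1}$ w.h.p. By Lemma 2.3, the squared error in the second sample is then $\gtrsim n^{-v_t(\nu_1)}$. The second mixture is supported on one class $\mathcal P_s(A)$, so $\gamma_s\le v_t(\nu_1)$. Let $\nu_1\uparrow\mu$ and $t\downarrow\sigma$, and combine the result with part 1). ∎

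*Proof of Theorem 2.2.* The criterion and $df$ are continuous on the compact interval $[0,\infty]$, so the selector exists. Fix $s\in(1,2]$, take $f_0=f_g$ from (S2), and put $\psi=n^{-\gamma_s^*}$. By (A2) and (8), $\|u\|^2+\omega^2\lesssim\psi$. Also
$$P_\lambda(f_0)\le C\lambda K^{1-2q},\qquad \cosh(py_i)\asymp\cosh^pr_i.$$
Write $\hat\delta=\delta_{\hat\lambda}$ and $\hat D=D(\hat\lambda)$.

*Case 1: $H_n\le\ell$.* The event $\mathcal M_\sigma$ holds for $\sigma=\max(p,s)$, and $df(\hat\lambda)=n^\mu$. Lemma 2.1 gives $n^\mu\lesssim\hat D\lesssim n^\mu$. In particular $1<\hat D<K$, so $P_{\hat\lambda}(f_0)\le C\hat D^{-2q}$. By (7),
$$\|\hat f_{\hat\lambda}-g\|^2\lesssim n^{-2q\mu}+\psi+n^{-v_\sigma(\mu)}.$$

*Case 2: $H_n>\ell$.* By Markov's inequality, this case has vanishing probability if $p\le s$. So assume $s<p$. Comparing the $2$-, $p$- and $s$-norms of the vector $(\cosh r_i)$ gives
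$$c\ell^5\tau_\infty^2\le\kappa\lesssim n^{2/s-2}.$$
Choose $\lambda_*$ with $D_*=D(\lambda_*)=n^{\mu_s}$. Then $P_{\lambda_*}(f_0)+\kappa\,df(\lambda_*)\lesssim\psi$. Comparing the criterion at $\hat\lambda$ and $\lambda_*$ gives
$$\kappa\,df(\hat\lambda)-G(\hat\delta)\le\ell^C\psi.\tag{13}$$

If $\hat\lambda\le\lambda_*$, then (5) gives
$$\|\hat\delta\|^2+|G(\hat\delta)|\le\ell^C\psi+C\kappa\hat D/\ell.$$
Since $df(\hat\lambda)\ge c\hat D$, (13) implies $\kappa\hat D\lesssim\psi$. Hence $\|\hat\delta\|^2\lesssim\psi$.

If $\hat\lambda>\lambda_*$, we use the fact that the roughness $|\Delta^q\alpha|$ of a penalized minimizer is nonincreasing in $\lambda$. By (S1), and (5) at $\lambda_*$,
$$D_*^{-2q}\|\hat\delta^{(q)}\|^2\le C\big(|\delta_{\lambda_*}|_{D_*}^2+\psi\big)\lesssim\psi.$$
Apply (4) with $T=\infty$ and $D=D_*$, and bound $-G(\hat\delta)$ by (13). This gives $\|\hat\delta\|^2\lesssim\psi+\psi^{1/2}\|\hat\delta\|$, so again $\|\hat\delta\|^2\lesssim\psi$.

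The two cases prove the bound on $\gamma_s$. Taking $s=2$ gives $\gamma_\infty\ge\gamma_2\ge2q\mu$. ∎

## 3. Examples

### 3.1. Second-Order Penalties

Table 1 evaluates Theorems 2.1 and 2.2 for $q=2$ and $\mu=1/5$. The last column equals $\gamma_s^*$.

**Table 1.** Largest $\gamma_s$ among selectors of order $p$ with $\gamma_\infty\ge4/5$.

| | $p=1$ | $p=3/2$ | $p=2$ |
|---|---|---|---|
| $s=5/4$ | $1/5$ | $8/25$ | $8/25$ |
| $s=3/2$ | $7/15$ | $7/15$ | $8/15$ |
| $s=7/4$ | $23/35$ | $23/35$ | $24/35$ |

For every $q\ge2$, the ratio $\Gamma(1,s,1/(2q+1))/\gamma_s^*$ tends to $1/2$ as $s\downarrow1$. Thus, near the first-moment condition of [3], an order-one criterion with $\gamma_\infty\ge2q/(2q+1)$ loses at least about half of the attainable exponent.

### 3.2. BIC and GACV

These two criteria can do far worse than the best criterion of their order.

**Proposition 3.1** Assume (A1) and (A2). Let $g=0$, and let $\ln\varepsilon$ have density $\frac t2e^{-t|x|}$ with $1<t<2$. If $\hat\lambda$ minimizes BIC or GACV over $[0,\infty]$, then w.h.p.
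$$df(\hat\lambda)\gtrsim K,\qquad n^{-v_t(\beta)}\lesssim\|\hat f_{\hat\lambda}\|^2\lesssim n^{-v_t(\beta)},\qquad\text{whereas}\qquad\|\hat f_\infty\|^2\lesssim n^{2/t-2}.$$

*Proof.* Take $f_0=0$. Comparing either criterion with its value at $\lambda=0$ gives $L(\hat f_{\hat\lambda})\le L(\hat f_0)(1+C\ell K/n)$. Also $L(\hat f_0)\le L(0)\lesssim1$. Since $K/n\ll V_t(K)$, Lemma 2.3 yields $G(\delta_{\hat\lambda})\gtrsim V_t(K)$.

By (7), $V_t(D(\hat\lambda))\gtrsim V_t(K)$, and therefore $D(\hat\lambda)\gtrsim K$. The claims now follow from Lemmas 2.1 and 2.3, (7) and (8). ∎

Since $v_t(\beta)\to0$ as $\beta\uparrow1$, adding knots makes the rate exponent of these criteria arbitrarily small under one fixed distribution.

## 4. Conclusion and Discussions

Under (A1)-(A4), we have found the exact trade-off between the light-tailed and heavy-tailed rate exponents of criteria of the form (2). Changing the functional form of BIC or GACV cannot remove it, and neither can adding finitely many sample moments of order below two. The single second-order statistic $\sum_i(Y_i^2+Y_i^{-2})$ does remove it.

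The results determine exponents and leave logarithmic factors open. The benchmark $\gamma_s^*$ is optimal among choices of $\lambda$ for this estimator, and we do not claim that it is minimax among all estimators. The lower bound in Theorem 2.1(2) does not cover sample splitting, or criteria that use further residual statistics varying with $\lambda$, such as the weighted GCV of [3]. First-order penalties and quantile knots also remain to be treated.
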